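\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Nn}{\mathcal N_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}

\title{A sharp bound for the maximal angle between\\ the semidefinite and the nonnegative cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small \textbf{Abstract}.
This paper studies the maximal angle $\Theta_n$ between a positive semidefinite matrix and a symmetric nonnegative matrix of order $n$. We prove that, for every $n\geq2$,
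\[
\cos\Theta_n\geq-\frac{r+2}{r+3},\qquad\mbox{where } r>0\mbox{ and } r(r+3)=\sqrt n .
\]
For $n\geq5$, equality holds if and only if there is a triangle-free strongly regular graph with parameters $(n,\,r^3+3r^2+r,\,0,\,r^2+r)$, and these graphs then give all the antipodal pairs. In particular, $\cos\Theta_{16}=-3/4$ and $\cos\Theta_{100}=-4/5$, and these values are attained only by the Clebsch graph and the Higman--Sims graph. To our knowledge, they are the first exact values beyond order five. The bound also gives $\Theta_n=\pi-(\sqrt2+o(1))\,n^{-1/8}$. Finally, we show that $\Theta_n$ is the maximal angle of the sum of the two cones, which answers a question of Goldberg and Shaked-Monderer.

\bigskip
{\it Mathematics Subject Classification}: 52A40; 15B48; 90C26; 05E30; 05C50

\medskip
{\it Keywords}: Maximal angle; Critical angle; Positive semidefinite cone; Nonnegative matrix; Copositive matrix; Strongly regular graph.
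}\end{quote}

\section{Introduction}\label{sec:intro}

In this work, we study the maximal angle $\Theta_n$ between the cone $\Pn$ of positive semidefinite matrices and the cone $\Nn$ of symmetric nonnegative matrices of order $n$. The number $\Theta_n$ measures how nearly a member of one cone can cancel a member of the other. It arose from a question of Hiriart-Urruty and Seeger \cite{HS} on copositive matrices, and it has become a test problem for the theory of critical angles between convex cones \cite{SS1,SS2} and for the related algorithms \cite{OSS,BGS}.

The problem was introduced by Goldberg and Shaked-Monderer \cite{GSM}. They proved that $\Theta_n=3\pi/4$ for $n=2,3,4$, and they used generalized quadrangles to show that $\Theta_n\to\pi$. They also explained that their approach to exact values runs into the symmetric nonnegative inverse eigenvalue problem, and that another one seemed necessary. The order $n=5$ was later treated by Q.~Zhang \cite{QZ} through signomial programming. For larger orders, lower bounds were computed by Seeger and Sossa \cite{SS2}, by de Oliveira, Sessa and Sossa \cite{OSS}, and by Barbarino, Gillis and Sossa \cite{BGS}. The algorithm of \cite{OSS}, which is our starting point, produces critical angles for orders up to $60$. It cannot tell whether a computed angle is maximal, or how far it is from $\Theta_n$.

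A parallel line of work belongs to spectral graph theory. Let $s^+(B)$ and $s^-(B)$ be the sums of the squares of the positive and of the negative eigenvalues of a symmetric matrix $B$. The maximum of $s^-/s^+$ on $\Nn\setminus\{0\}$ is $\cot^2\Theta_n$; see \cite[Proposition~2]{GSM}. Elphick and Linz \cite{EL} asked how large this ratio can be for adjacency matrices, and S.~Zhang \cite{SZ}, building on R\"aty, Sudakov and Tomon \cite{RST}, proved the bound $2n^{1/4}$. That argument adapts to weighted graphs. Combined with the examples of \cite{GSM}, it shows that $\pi-\Theta_n$ has order $n^{-1/8}$, but it gives neither the asymptotic value nor any exact one.

Our main result is the following inequality, valid for every $n\geq2$:
\begin{equation}\label{eq:main}
\cos\Theta_n\geq-\frac{r_n+2}{r_n+3},\qquad r_n:=\frac{\sqrt{9+4\sqrt n}-3}{2}.
\end{equation}
We also characterize the cases of equality. The optimization runs over all real matrices in the two cones, and yet equality forces the nonnegative matrix to be a multiple of the adjacency matrix of a very special strongly regular graph. The pentagon, the Clebsch graph and the Higman--Sims graph are of this kind, and they give
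\[
\cos\Theta_5=-\frac{5+\sqrt5}{10},\qquad \cos\Theta_{16}=-\frac34,\qquad \cos\Theta_{100}=-\frac45 .
\]
In each of these orders the antipodal pair is unique up to a permutation of the indices. The bound is also accurate for large $n$: it determines $\pi-\Theta_n$ asymptotically, and for infinitely many $n$ it determines $1/(1+\cos\Theta_n)$ to within an additive error $1/4+o(1)$.

The proof starts from the complementarity conditions that define a critical pair $(A,B)$. They imply one cubic identity for $A+B$ in the matrix product, and a second one, with the same coefficient, in the entrywise product. To the first we apply the nonnegativity of $B^3$, which is the triangle counting of \cite{RST,SZ}. To the second we apply the semidefiniteness of the entrywise cube of $A$, which underlies the Krein conditions for strongly regular graphs \cite{BVM}. The use of auxiliary polynomials with a double root is borrowed from the linear programming bounds of \cite{DGS}. The main difficulty is that no regularity of $A$ or $B$ can be assumed. We handle it by showing that, row by row, whatever irregularity costs in the entrywise estimate is recovered in the spectral one.

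The plan of the paper is as follows. Section~\ref{sec:def} collects definitions and known facts. Section~\ref{sec:crit} describes the critical pairs of $(\Pn,\Nn)$. Inequality \eqref{eq:main} is proved in Section~\ref{sec:bound}, and its equality cases are found in Section~\ref{sec:eq}. Section~\ref{sec:cons} deals with large orders, with the cone $\Pn+\Nn$, and with the numerical values of \cite{OSS}. Section~\ref{sec:conc} closes the paper.

\section{Definitions and prerequisites}\label{sec:def}

Let $P$ and $Q$ be nonzero closed convex cones in a Euclidean space, with dual cones $P^\ast$ and $Q^\ast$. Their maximal angle is
\[
\Theta(P,Q):=\max\{\arccos\inner uv:\ u\in P,\ v\in Q,\ \norm u=\norm v=1\}.
\]

\begin{definition}[Antipodal and critical pairs \cite{SS1}]\label{def:crit}
Let $u\in P$ and $v\in Q$ be unit vectors. The pair $(u,v)$ is \emph{antipodal} if it attains $\Theta(P,Q)$. It is \emph{critical} if
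\[
v-\inner uv u\in P^\ast\quad\mbox{and}\quad u-\inner uv v\in Q^\ast .
\]
\end{definition}

Every antipodal pair is critical. Indeed, for $x\in P$ the derivative of $\tau\mapsto\inner{u+\tau x}{v}/\norm{u+\tau x}$ at $\tau=0$ is $\inner{x}{v-\inner uv u}$, and it must be nonnegative. The other condition is symmetric.

We work in the space $\mathcal S^n$ of real symmetric matrices, with $\inner AB=\Tr(AB)$ and the Frobenius norm $\norm\cdot$. Both $\Pn$ and $\Nn$ are self-dual, and $\Theta_n:=\Theta(\Pn,\Nn)$. We write $X\preceq Y$ when $Y-X\in\Pn$. The all-ones vector is $\one$, and $J=\one\one^\top$. The number $r_n$ in \eqref{eq:main} is the positive root of $r(r+3)=\sqrt n$. Padding with zeros shows that $\Theta_n$ is nondecreasing in $n$. We need two results from \cite{GSM}.

\begin{proposition}[{\cite[Theorem~8 and Section~5]{GSM}}]\label{prop:GSM}\mbox{ }
\begin{enumerate}[label=\textup{(\alph*)}]
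\item $\Theta_n=3\pi/4$ for $n=2,3,4$.
\item If $q$ is a prime power and $n=(q+1)(q^3+1)$, then $\cos\Theta_n\leq-\sqrt{q^2+1}/(q+1)$.
\end{enumerate}
\end{proposition}

The angle in (b) is formed by the adjacency matrix of the collinearity graph of a generalized quadrangle of order $(q,q^2)$ and by its negative spectral part.

A graph is \emph{strongly regular} with parameters $(n,k,\lambda,\mu)$ if it is $k$-regular of order $n$, it is neither complete nor edgeless, and two distinct vertices have $\lambda$ or $\mu$ common neighbors according to whether they are adjacent or not.

\begin{definition}[Krein graph]\label{def:krein}
A \emph{Krein graph} is a strongly regular graph with parameters
\[
\big(r^2(r+3)^2,\ r^3+3r^2+r,\ 0,\ r^2+r\big)
\]
for some real number $r>0$. If its order is $n$, then $r=r_n$.
\end{definition}

These graphs are triangle-free. The parameters satisfy $k=r(\mu-1)+2\mu$. Hence either $\mu=1$ and $r=(\sqrt5-1)/2$, or $r$ is a rational root of $r^2+r=\mu$ and so an integer.

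\begin{example}[Krein graphs; see \cite{BVM}]\label{ex:krein}\mbox{ }
\begin{enumerate}[label=(\alph*)]
\item For $r=(\sqrt5-1)/2$ the parameters are $(5,2,0,1)$, and the only graph is the pentagon.
\item For $r=1$ they are $(16,5,0,2)$, and the only graph is the Clebsch graph (the folded $5$-cube).
\item For $r=2$ they are $(100,22,0,6)$, and the only graph is the Higman--Sims graph \cite{Ge}.
\item For $r=3$ they are $(324,57,0,12)$, and there is no such graph \cite{GM}.
\end{enumerate}
\end{example}

\section{Critical pairs of $(\Pn,\Nn)$}\label{sec:crit}

Throughout this section and the next, we consider a critical pair of $(\Pn,\Nn)$ whose angle has cosine $-c$, with $c>2/3$. We have $c<1$, since a positive semidefinite matrix with nonpositive entries is zero. Set
\begin{equation}\label{eq:param}
\delta:=1-c,\qquad r:=\frac1\delta-3>0,\qquad m:=r(r+3)=\frac{1-3\delta}{\delta^2}.
\end{equation}
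Then $c=(r+2)/(r+3)$, and our goal is to prove that $m^2\leq n$.

We multiply the two matrices of the pair by one positive number so that the nonnegative one has spectral radius $1$. The resulting matrices are denoted by $A\in\Pn$ and $B\in\Nn$. Thus
\begin{equation}\label{eq:kkt}
\norm A=\norm B,\qquad\inner AB=-c\norm B^2,\qquad B+cA\in\Pn,\qquad A+cB\in\Nn .
\end{equation}
By the Perron--Frobenius theorem, there is a unit vector $p\geq0$ with $Bp=p$. The central object is the sum of the two matrices:
\[
Z:=A+B,\qquad d_i:=Z_{ii},\qquad \sigma_i:=(Z^2)_{ii}=\sum_jZ_{ij}^2 .
\]
The symbol $Z_{ij}^3$ always denotes the cube of an entry, while $(Z^3)_{ij}$ is an entry of the matrix cube.

\begin{lemma}\label{lem:structure}
The following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $AB=BA=-cA^2$, and $A_{ij}B_{ij}=-cB_{ij}^2$ for all $i,j$.
\item $B_{ii}=0$, $d_i=A_{ii}$, and $\sigma_i=2\delta(A^2)_{ii}=2\delta(B^2)_{ii}$ for all $i$.
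\item $Zp=p$ and $pp^\top\preceq Z\preceq I$.
\item $Z^3=B^3+(m+3)\delta^2A^3$, and $Z_{ij}^3=A_{ij}^3+(m+3)\delta^2B_{ij}^3$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:kkt}, the positive semidefinite matrices $A$ and $B+cA$ are orthogonal, so their product vanishes in either order. Likewise, the nonnegative matrices $B$ and $A+cB$ are orthogonal, so their entrywise product vanishes.

(b) From $0\leq A_{ii}B_{ii}=-cB_{ii}^2$ we get $B_{ii}=0$, hence $d_i=A_{ii}$. The two identities in (a) give
\[
-c(A^2)_{ii}=(AB)_{ii}=\sum_jA_{ij}B_{ij}=-c(B^2)_{ii}.
\]
Expanding $(A+B)^2$ now gives the formula for $\sigma_i$.

(c) We have $Z=(B+cA)+\delta A\in\Pn$. Next, $Ap=ABp=-cA^2p$, that is, $(I+cA)Ap=0$. Since $I+cA$ is invertible, $Ap=0$ and $Zp=p$. As $p$ is a unit eigenvector of the positive semidefinite matrix $Z$, it follows that $pp^\top\preceq Z$. Finally, $A$ and $B$ have a common orthonormal basis of eigenvectors. If $\alpha$ and $\beta\in[-1,1]$ are their eigenvalues on one of these vectors, then $\alpha(\beta+c\alpha)=0$. Either $\alpha=0$ and $\alpha+\beta\leq1$, or $\alpha=-\beta/c$ and $\alpha+\beta=\delta\alpha\leq\delta/c<1$. Hence $Z\preceq I$.

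(d) By (a) and the binomial formula,
\[
Z^3=B^3+(1-3c+3c^2)A^3,\qquad Z_{ij}^3=A_{ij}^3+(1-3c+3c^2)B_{ij}^3 .
\]
It remains to note that $1-3c+3c^2=1-3\delta+3\delta^2=(m+3)\delta^2$.
\end{proof}

Let $\mathcal I:=\{i:d_i>0\}$. If $i\notin\mathcal I$, then $A_{ii}=0$, so the $i$th row of $A$ vanishes. By Lemma~\ref{lem:structure}(b), the $i$th rows of $B$ and $Z$ vanish as well, and $p_i=(Bp)_i=0$. From now on, all sums run over $\mathcal I$.

\begin{lemma}\label{lem:cubic}
For every $i\in\mathcal I$,
\begin{equation}\label{eq:cubic1}
(Z^3)_{ii}\geq(B^3)_{ii}+\frac{m+3}{4}\,\frac{\sigma_i^2}{d_i}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:cubic2}
\sum_{i,j}\frac{Z_{ij}^3}{\sqrt{d_id_j}}\geq\frac{m+3}{4}\,\frac{(\sum_i\sigma_i)^2}{\sum_id_i}.
\end{equation}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality for the $i$th columns of $A^{1/2}$ and $A^{3/2}$ gives
\[
d_i\,(A^3)_{ii}\geq\big((A^2)_{ii}\big)^2=\frac{\sigma_i^2}{4\delta^2}.
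\]
With Lemma~\ref{lem:structure}(d), this proves \eqref{eq:cubic1}.

The matrix $(A_{ij}^3)$ is positive semidefinite by the Schur product theorem. Therefore $\sum_{i,j}A_{ij}^3/\sqrt{d_id_j}\geq0$. Since $B\in\Nn$ and $B\preceq I$, the Cauchy--Schwarz inequality also gives
\[
\norm B^4\leq\Big(\sum_{i,j}B_{ij}\sqrt{d_id_j}\Big)\sum_{i,j}\frac{B_{ij}^3}{\sqrt{d_id_j}}
\leq\Big(\sum_id_i\Big)\sum_{i,j}\frac{B_{ij}^3}{\sqrt{d_id_j}}.
\]
As $\sum_i\sigma_i=2\delta\norm B^2$, inequality \eqref{eq:cubic2} follows from Lemma~\ref{lem:structure}(d).
\end{proof}

\section{An upper bound for the maximal angle}\label{sec:bound}

We now estimate the left-hand sides of \eqref{eq:cubic1} and \eqref{eq:cubic2} from above. For $i\in\mathcal I$, define
\begin{equation}\label{eq:local}
s_i:=\frac{m+1}{2}\,\frac{\sigma_i}{d_i},\qquad a_i:=p_i\sqrt{\frac m{d_i}}\geq0 .
\end{equation}
These numbers will be equal to $1$ in the extremal case, so they measure the irregularity of the $i$th row. We also use the functions
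\[
g(s):=s\big(2(m+1)-(m+3)s\big),\qquad
\varphi(s):=3-4s+\Big(\frac{\max\{4s-1,0\}}{3}\Big)^3 .
\]

\subsection{The spectral estimate}

\begin{proposition}\label{prop:spectral}
Suppose that $m>1$. For every $i\in\mathcal I$, we have $g(s_i)>0$ and
\begin{equation}\label{eq:spectral}
\frac1{d_i}\geq m+\frac{(m+1)^2(s_i-1)^2}{g(s_i)}.
\end{equation}
\end{proposition}

\begin{proof}
For $\beta\in\R$, the matrix
\[
M_\beta:=(I-Z)\big((m+1)Z-\beta I\big)^2
\]
is positive semidefinite, because $Z\preceq I$. Its diagonal entries are
\[
(M_\beta)_{ii}=(m+1)^2\big(\sigma_i-(Z^3)_{ii}\big)-2\beta(m+1)(d_i-\sigma_i)+\beta^2(1-d_i).
\]
Using \eqref{eq:cubic1} and $(m+1)\sigma_i=2d_is_i$, we obtain
\begin{equation}\label{eq:quadratic}
(M_\beta)_{ii}+(m+1)^2(B^3)_{ii}\leq d_i\Big[g(s_i)-2\beta(m+1-2s_i)+\beta^2\Big(\frac1{d_i}-1\Big)\Big].
\end{equation}
Both terms on the left are nonnegative. Thus the expression in brackets is nonnegative for all $\beta$, which implies
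\[
g(s_i)\geq0\quad\mbox{and}\quad\Big(\frac1{d_i}-1\Big)g(s_i)\geq(m+1-2s_i)^2 .
\]
By the identity $(m+1-2s)^2=(m-1)g(s)+(m+1)^2(s-1)^2$, the last inequality reads
\[
\Big(\frac1{d_i}-m\Big)g(s_i)\geq(m+1)^2(s_i-1)^2 .
\]
If $g(s_i)$ were zero, we would get $s_i=1$, whereas $g(1)=m-1>0$. Hence $g(s_i)>0$, and \eqref{eq:spectral} follows.
\end{proof}

\subsection{The entrywise estimate}

\begin{proposition}\label{prop:entry}
We have
\begin{equation}\label{eq:entry}
m^2\leq\sum_id_i\big[m+3-4s_i+(4s_i-1)a_i^2-2a_i^3\big]\leq\sum_id_i\big[m+\varphi(s_i)\big].
\end{equation}
\end{proposition}

\begin{proof}
Let $\gamma:=m/(m+1)$ and $h_i:=p_i/\sqrt{d_i}$. Since $Z\in\Pn$, we have $Z_{ij}\leq\sqrt{d_id_j}$, and so
\[
\sum_{i,j}\Big(1-\frac{Z_{ij}}{\sqrt{d_id_j}}\Big)\big(Z_{ij}-\gamma p_ip_j\big)^2\geq0 .
\]
After expansion, this becomes
\begin{equation}\label{eq:expand}
\sum_{i,j}\frac{Z_{ij}^3}{\sqrt{d_id_j}}\leq\norm{Z-\gamma pp^\top}^2+2\gamma\sum_{i,j}Z_{ij}^2h_ih_j-\gamma^2\sum_{i,j}Z_{ij}(p_ih_i)(p_jh_j).
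\end{equation}
We treat the three terms on the right by means of $Zp=p$, $2h_ih_j\leq h_i^2+h_j^2$, and $pp^\top\preceq Z$, respectively. Since $h_i=a_i/\sqrt m$ and $p_i^2=d_ia_i^2/m$, we find
\begin{align*}
\norm{Z-\gamma pp^\top}^2&=\sum_i\sigma_i-2\gamma+\gamma^2=\frac{2}{m+1}\sum_id_is_i-\frac{m(m+2)}{(m+1)^2},\\
\sum_{i,j}Z_{ij}^2h_ih_j&\leq\sum_i\sigma_ih_i^2=\frac{2}{m(m+1)}\sum_id_is_ia_i^2,\\
\sum_{i,j}Z_{ij}(p_ih_i)(p_jh_j)&\geq\Big(\sum_ip_i^2h_i\Big)^2=\frac1{m^3}\Big(\sum_id_ia_i^3\Big)^2 .
\end{align*}
We insert these relations and \eqref{eq:cubic2} into \eqref{eq:expand}, and multiply by $(m+1)^2$:
\begin{equation}\label{eq:nonlinear}
\begin{split}
(m+3)\frac{(\sum_id_is_i)^2}{\sum_id_i}\leq{}&2(m+1)\sum_id_is_i-m(m+2)\\
&+4\sum_id_is_ia_i^2-\frac1m\Big(\sum_id_ia_i^3\Big)^2 .
\end{split}
\end{equation}
The inequality $x^2/y\geq2x-y$, valid for $y>0$, gives
\[
\frac{(\sum_id_is_i)^2}{\sum_id_i}\geq\sum_id_i(2s_i-1),\qquad
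\frac1m\Big(\sum_id_ia_i^3\Big)^2\geq2\sum_id_ia_i^3-m .
\]
Therefore \eqref{eq:nonlinear} implies
\[
m^2+m\leq\sum_id_i\big[m+3-4s_i+4s_ia_i^2-2a_i^3\big].
\]
Since $p$ is a unit vector, $m=\sum_id_ia_i^2$. Subtracting this identity proves the first inequality in \eqref{eq:entry}. The second one holds because the maximum of $(4s-1)a^2-2a^3$ over $a\geq0$ is $(\max\{4s-1,0\}/3)^3$.
\end{proof}

\subsection{Comparison of the two estimates}

The term $\varphi(s_i)$ in \eqref{eq:entry} is the price of irregularity. The next lemma shows that the last term of \eqref{eq:spectral} always covers it.

\begin{lemma}\label{lem:scalar}
Suppose that $m\geq2$ and $g(s)>0$. Then
\[
\varphi(s)\leq\frac{(m+1)^2(s-1)^2}{g(s)},
\]
with equality only if $s=1$.
\end{lemma}

\begin{proof}
Both sides vanish at $s=1$, so let $s\neq1$. The assumption $g(s)>0$ implies $0<s<2$. Set
\[
L:=\frac{\varphi(s)}{(s-1)^2},\qquad R:=\frac{(m+1)^2}{g(s)} .
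\]
We must prove that $L<R$. The identities
\begin{align*}
(m+1)^2-(m+3)g(s)&=\big(m+1-(m+3)s\big)^2,\\
(m+1)^2(2-s)^2-8g(s)&=\big((m+1)(2-s)-4s\big)^2
\end{align*}
show that $R\geq m+3\geq5$ and $R\geq8/(2-s)^2$.

If $s\leq1/4$, then $\varphi(s)=3-4s=4(s-1)^2-(2s-1)^2$, so $L\leq4<R$. If $s\geq1/4$, expanding the cube gives $L=16(4s+5)/27$. We then have
\[
\begin{array}{lll}
L\leq 656/135<5\leq R&\quad\mbox{for}&1/4\leq s\leq4/5,\\[1mm]
L\leq16/3<50/9\leq R&\quad\mbox{for}&4/5\leq s<1,\\[1mm]
L\leq208/27<8\leq R&\quad\mbox{for}&1<s<2 .
\end{array}
\]
This covers all the cases.
\end{proof}

\begin{theorem}\label{th:bound}
For every $n\geq2$,
\[
\cos\Theta_n\geq-\frac{r_n+2}{r_n+3}=-1+\frac{2}{3+\sqrt{9+4\sqrt n}} .
\]
\end{theorem}

\begin{proof}
Take an antipodal pair of $(\Pn,\Nn)$. It is critical, and $c=-\cos\Theta_n\geq1/\sqrt2>2/3$, so the preceding results apply. By \eqref{eq:param}, the assertion is equivalent to $r\leq r_n$, that is, to $m^2\leq n$.

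If $n\leq4$, then $c=1/\sqrt2$ by Proposition~\ref{prop:GSM}(a), which gives $m^2=2\leq n$. If $n\geq5$ and $m<2$, there is nothing to prove. If $m\geq2$, then Proposition~\ref{prop:entry}, Lemma~\ref{lem:scalar} and Proposition~\ref{prop:spectral} give, in this order,
\begin{equation}\label{eq:chain}
m^2\leq\sum_id_i\big[m+\varphi(s_i)\big]\leq\sum_id_i\Big[m+\frac{(m+1)^2(s_i-1)^2}{g(s_i)}\Big]\leq|\mathcal I|\leq n .
\end{equation}
The proof is complete.
\end{proof}

The proof shows that the bound is attained for $n=2$ and is strict for $n=3,4$. The remaining orders are the subject of the next section.

\section{Antipodal pairs and Krein graphs}\label{sec:eq}

We first check that every Krein graph attains the bound.

\begin{proposition}\label{prop:krein}
Let $W$ be the adjacency matrix of a Krein graph of order $n$, let $r=r_n$, and set
\begin{equation}\label{eq:AW}
A_W:=rI+\frac1{r+3}J-W .
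\end{equation}
Then $A_W\in\Pn$, $\norm{A_W}=\norm W$, and the angle between $A_W$ and $W$ has cosine $-(r+2)/(r+3)$.
\end{proposition}

\begin{proof}
Let $c=(r+2)/(r+3)$, $k=r^3+3r^2+r$ and $\mu=r^2+r$. Strong regularity means that $W^2=kI+\mu(J-I-W)$, or equivalently
\[
(W-rI)\big(W+r(r+2)I\big)=\mu J .
\]
Hence the eigenvalues of $W$ on $\one^\perp$ belong to $\{r,-r(r+2)\}$. The corresponding eigenvalues of $A_W$ are $0$ and $r(r+3)$. Moreover, $A_W\one=(r+r^2(r+3)-k)\one=0$. Thus $A_W\in\Pn$ and $A_WW=-cA_W^2$, so that $\inner{A_W}W=-c\norm{A_W}^2$. On the other hand, the entries of $A_W$ on the edges of the graph equal $-c$, so that $\inner{A_W}W=-c\norm W^2$. The conclusion follows.
\end{proof}

\begin{theorem}\label{th:equality}
Let $n\geq5$. Equality holds in Theorem~\ref{th:bound} if and only if there is a Krein graph of order $n$. In that case, the antipodal pairs of $(\Pn,\Nn)$ are exactly the pairs
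\[
\left(\frac{A_W}{\norm W},\,\frac{W}{\norm W}\right),
\]
where $W$ is the adjacency matrix of a Krein graph on the vertex set $\{1,\ldots,n\}$.
\end{theorem}

\begin{proof}
If a Krein graph exists, then Proposition~\ref{prop:krein} and Theorem~\ref{th:bound} show that equality holds and that the displayed pairs are antipodal.

Conversely, suppose that equality holds. Take any antipodal pair and scale it to $(A,B)$ as in Section~\ref{sec:crit}. Then $m=\sqrt n>2$, and all the inequalities in \eqref{eq:chain} are equalities. Therefore $\mathcal I=\{1,\ldots,n\}$. Lemma~\ref{lem:scalar} gives $s_i=1$ for all $i$, and equality in \eqref{eq:spectral} gives $d_i=1/m$. The first inequality in \eqref{eq:entry} now reads
\[
0\leq\sum_i(3a_i^2-2a_i^3-1)=-\sum_i(a_i-1)^2(2a_i+1).
\]
Hence $a_i=1$ for all $i$, which means that $p=\one/m$.

Next, take $\beta=1$ in \eqref{eq:quadratic}. The right-hand side vanishes, so $(B^3)_{ii}=0$ and $(M_1)_{ii}=0$ for all $i$. Since $M_1$ is positive semidefinite, $M_1=0$. Thus every eigenvalue of $Z$ is $1$ or $1/(m+1)$. If $\ell$ is the multiplicity of $1$, then
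\[
\ell+\frac{m^2-\ell}{m+1}=\Tr(Z)=m,
\]
which gives $\ell=1$. As $Zp=p$, we conclude that
\begin{equation}\label{eq:Z}
Z=\frac1{m+1}\Big(I+\frac1mJ\Big).
\end{equation}

Set $k:=\delta m(m+1)=r(m+1)=r^3+3r^2+r$ and $W:=kB$. If $B_{ij}\neq0$, then $i\neq j$ and $A_{ij}=-cB_{ij}$ by Lemma~\ref{lem:structure}. So $\delta B_{ij}=Z_{ij}=1/(m(m+1))$, that is, $W_{ij}=1$. Hence $W$ is the adjacency matrix of a graph. This graph is $k$-regular because $B\one=\one$. It is triangle-free because $(B^3)_{ii}=0$, and in particular it is not complete. By \eqref{eq:Z},
\[
kA=kZ-W=rI+\frac1{r+3}J-W .
\]
On $\one^\perp$, the relation $A(B+cA)=0$ therefore becomes $(rI-W)(\delta W+crI)=0$. Since $c/\delta=r+2$ and $\one$ is an eigenvector of $W$, there is $\mu\in\R$ such that
\[
W^2+(r^2+r)W-r^2(r+2)I=(W-rI)\big(W+r(r+2)I\big)=\mu J .
\]
On an edge, the entry of $W^2$ is zero, and so $\mu=r^2+r$. On a pair of distinct nonadjacent vertices, the same identity shows that there are exactly $\mu$ common neighbors. Thus $W$ is the adjacency matrix of a Krein graph, and $(kA,kB)=(A_W,W)$.
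\end{proof}

\begin{corollary}\label{cor:exact}
We have
\[
\cos\Theta_5=-\frac{5+\sqrt5}{10},\qquad\cos\Theta_{16}=-\frac34,\qquad\cos\Theta_{100}=-\frac45 .
\]
In each case the antipodal pair is unique up to a simultaneous permutation of rows and columns. Its nonnegative member is the normalized adjacency matrix of the pentagon, the Clebsch graph and the Higman--Sims graph, respectively. Moreover, $\cos\Theta_{324}>-5/6$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:equality} to the cases listed in Example~\ref{ex:krein}.
\end{proof}

\begin{remark}
We know of no Krein graph with $r\geq4$. By Theorem~\ref{th:equality}, a formula for $\Theta_n$ valid in all orders would decide the existence of these graphs for every $r$.
\end{remark}

\section{Consequences}\label{sec:cons}

\subsection{The maximal angle in large orders}

\begin{theorem}\label{th:asymptotic}
As $n\to\infty$,
\[
\Theta_n=\pi-\big(\sqrt2+o(1)\big)\,n^{-1/8}.
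\]
Furthermore, if $n=(q+1)(q^3+1)$ for a prime power $q\geq4$, then
\begin{equation}\label{eq:window}
n^{1/4}+\frac54<\frac1{1+\cos\Theta_n}<n^{1/4}+\frac32+\frac98\,n^{-1/4}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa_n:=1/(1+\cos\Theta_n)$, which is nondecreasing in $n$. By Theorem~\ref{th:bound},
\[
\kappa_n\leq r_n+3=\frac32+\sqrt{\sqrt n+\frac94},
\]
and this gives the upper bound in \eqref{eq:window} for all $n\geq2$. For $n_q:=(q+1)(q^3+1)$, Proposition~\ref{prop:GSM}(b) gives
\[
\kappa_{n_q}\geq\frac{(q+1)\big(q+1+\sqrt{q^2+1}\big)}{2q}>q+\frac32 .
\]
If $q\geq4$, then $n_q=q^4+q^3+q+1<(q+1/4)^4$, which proves the lower bound in \eqref{eq:window}.

For a general large $n$, let $q$ be the largest prime not exceeding $n^{1/4}-1/4$. Then $n_q\leq n$, and $q=(1+o(1))n^{1/4}$ by the prime number theorem. Since $\kappa_n\geq\kappa_{n_q}>q$, we get $\kappa_n=(1+o(1))n^{1/4}$. The first assertion follows from $\pi-\Theta_n=2\arcsin\big((2\kappa_n)^{-1/2}\big)$.
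\end{proof}

In terms of eigenvalues, Theorem~\ref{th:bound} is a necessary condition for the symmetric nonnegative inverse eigenvalue problem.

\begin{corollary}\label{cor:energy}
For $n\geq2$, every nonzero $B\in\Nn$ satisfies
\[
\frac{s^-(B)}{s^+(B)}\leq\frac{(r_n+2)^2}{2r_n+5}=\frac12\,n^{1/4}+O(n^{-1/4}).
\]
\end{corollary}

\begin{proof}
Write $B=B_+-B_-$ with $B_\pm\in\Pn$ and $B_+B_-=0$. We may assume that $B_-\neq0$. The angle between $B_-$ and $B$ has cosine $-\sqrt{s^-/(s^++s^-)}$. By Theorem~\ref{th:bound}, $(r_n+3)^2s^-\leq(r_n+2)^2(s^++s^-)$, which is the stated inequality. Its right-hand side equals $\frac12\sqrt{\sqrt n+9/4}+1/(8r_n+20)$.
\end{proof}

Krein graphs give equality in Corollary~\ref{cor:energy}, and the graphs behind Proposition~\ref{prop:GSM}(b) have $s^-/s^+=(q^2+1)/(2q)$. Adding isolated vertices to the latter shows that the largest ratio over graphs of order $n$ is $(1/2+o(1))n^{1/4}$. This sharpens the answer given in \cite[Corollary~1.17]{SZ} to \cite[Question~1]{EL}.

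\subsection{The maximal angle of the cone $\Pn+\Nn$}

Goldberg and Shaked-Monderer \cite[Section~6]{GSM} asked whether two matrices in $\Pn+\Nn$ can form an angle larger than $\Theta_n$. They cannot, so all of our results apply to this cone too.

\begin{theorem}\label{th:sum}
For every $n\geq2$, we have $\Theta(\Pn+\Nn,\Pn+\Nn)=\Theta_n$.
\end{theorem}

\begin{proof}
The inequality $\geq$ is clear. Let $c:=-\cos\Theta_n\in(0,1)$ and
\[
F(X,Y):=c\norm X^2+c\norm Y^2+2\inner XY .
\]
For $A\in\Pn$ and $B\in\Nn$, we have $F(A,B)\geq c(\norm A-\norm B)^2\geq0$. Let $X=A_1+B_1$ and $Y=A_2+B_2$ have unit norm, with $A_1,A_2\in\Pn$ and $B_1,B_2\in\Nn$. Expanding both sides verifies the identity
\begin{align*}
F(X,Y)={}&c\,F(A_1+A_2,B_1+B_2)+(1-c)\big[F(A_1,B_2)+F(A_2,B_1)\big]\\
&+2(1-c^2)\big[\inner{A_1}{A_2}+\inner{B_1}{B_2}\big].
\end{align*}
Every term on the right is nonnegative. Since $F(X,Y)=2c+2\inner XY$, we obtain $\inner XY\geq-c$.
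\end{proof}

Let $\mathcal C_n\supseteq\Pn+\Nn$ be the cone of copositive matrices. It was conjectured in \cite{HS} that its maximal angle is always $3\pi/4$. This was proved for $n=2$ in \cite{HS} and for $n=3$ by Gourion \cite{Go}, and it was disproved for $n\geq5$ in \cite{GSM}. The next corollary includes the remaining order.

\begin{corollary}
We have $\Theta(\mathcal C_n,\mathcal C_n)=3\pi/4$ for $n=2,3,4$.
\end{corollary}

\begin{proof}
Diananda \cite{Di} proved that $\mathcal C_n=\Pn+\Nn$ for $n\leq4$. Now apply Theorem~\ref{th:sum} and Proposition~\ref{prop:GSM}(a).
\end{proof}

\subsection{Comparison with computed critical angles}

Table~\ref{tab:compare} compares the upper bound of Theorem~\ref{th:bound} with the best critical angles reported in \cite[Section~6.3]{OSS}. The values found there for $n=5$ and $n=16$ agree with the maximal angles to the reported precision. Every value reported there for $5\leq n\leq60$ lies within $0.004\,\pi$ of our bound, and hence of $\Theta_n$.

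\begin{table}[htb]
\centering
\begin{tabular}{|r|c|c|l|}
\hline
$n$ & best angle in \cite{OSS} & upper bound & bound attained by\\
\hline
5 & $0.7575\,\pi$ & $0.7575\,\pi$ & pentagon\\
8 & $0.7608\,\pi$ & $0.7622\,\pi$ & \\
12 & $0.7649\,\pi$ & $0.7666\,\pi$ & \\
16 & $0.7699\,\pi$ & $0.7699\,\pi$ & Clebsch graph\\
20 & $0.7719\,\pi$ & $0.7727\,\pi$ & \\
30 & $0.7757\,\pi$ & $0.7779\,\pi$ & \\
40 & $0.7789\,\pi$ & $0.7818\,\pi$ & \\
50 & $0.7812\,\pi$ & $0.7850\,\pi$ & \\
60 & $0.7837\,\pi$ & $0.7876\,\pi$ & \\
100 & -- & $0.7952\,\pi$ & Higman--Sims graph\\
\hline
\end{tabular}
\caption{Lower and upper bounds for $\Theta_n$, rounded to four decimals.}\label{tab:compare}
\end{table}

\section{Conclusions}\label{sec:conc}

We have used the conditions that define a critical pair to obtain global information on the maximal angle between $\Pn$ and $\Nn$. The results are:
a) an explicit upper bound, valid in every order;
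b) a characterization of equality by Krein graphs, which gives the maximal angle and all the antipodal pairs in orders $5$, $16$ and $100$;
c) the asymptotic value of $\pi-\Theta_n$;
d) the identification of $\Theta_n$ with the maximal angle of $\Pn+\Nn$.

We have not determined $\Theta_n$ in the other orders $n\geq6$. For large $n$, the proof of Theorem~\ref{th:asymptotic} shows that
\[
\frac54\leq\limsup_{n\to\infty}\Big(\frac1{1+\cos\Theta_n}-n^{1/4}\Big)\leq\frac32 .
\]
An infinite family of Krein graphs would give the value $3/2$. We do not know whether that value can be reached by other nonnegative matrices.

\end{document}
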